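# Agnostic Maximum Likelihood Training of Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the likelihood weighting, the score matching objective of a diffusion model bounds its negative log-likelihood. Existing proofs that this objective can be minimized efficiently assume that the data come from a restricted family. We remove that assumption when the benchmark is a mixture of spherical Gaussians. For every distribution on $\mathbb R^D$ with fourth moment at most $R^4$, we train a score-based model in time $(DRk/\epsilon)^{O(\log(k/\epsilon))}$. Its bound is at most $\epsilon$ nats above the negative log-likelihood of the best mixture of $k$ spherical Gaussians with variances at least one. The data may be arbitrarily far from every such mixture, and finding the best mixture itself is NP-hard. The proof uses a new family of score-based models with the following property: wherever a Gaussian is competitive with the trained model, the model's denoiser moves the datapoint close to the mean of that Gaussian. A statistical query lower bound matches the exponent $\log(k/\epsilon)$.

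## 1 Introduction

Score-based diffusion models generate data by reversing a noising process [2]. Song, Durkan, Murray and Ermon [1] showed that one weighting of their training loss upper bounds the negative log-likelihood, and that the bound is tight for exact score functions. This made diffusion models a practical tool for maximum likelihood estimation. It left open whether the resulting optimization problem can be solved.

The main attraction of maximum likelihood is that it remains meaningful when the model is wrong. Whatever the data, it selects the best available code for them. The theory of efficient diffusion training has no comparable guarantee. Sampling results assume an accurate score [4], and learning results assume that the data belong to a family such as Gaussian mixtures [5, 6]. On arbitrary data, maximum likelihood is NP-hard already for mixtures of spherical Gaussians [8].

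We show that a diffusion model can nevertheless be trained efficiently to be as good as the maximum likelihood mixture. We need only a moment bound on the data. The approximation factor is one, and the additive error is $\epsilon$ nats per datapoint, or $\epsilon/D$ nats per dimension. Training takes polynomial time for fixed $k$ and $\epsilon$, and quasi-polynomial time in general.

Efficient algorithms for mixtures usually rely on clusters having light tails, which arbitrary data need not have. Our observation is that any failure of this property can be exchanged for likelihood. We construct *proximal score models*, which split each datapoint into a residual and a displacement. Training makes the residual light-tailed, and the displacement earns a gain in log-likelihood. A Gaussian can compete with such a model only where the displacement reveals its mean. Repeating the argument locates every Gaussian that matters, accurately enough for a convex problem to finish the fit.

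The trained model also competes with every mixture on most individual datapoints. As a consequence, its level sets are confidence sets whose volume is within a factor $O(\sqrt D)$ of the best ball, for any fixed slack in coverage. The best polynomial-time factor we know of is $\exp(\tilde O(\sqrt D))$ [9].

## 2 Likelihood of score-based diffusion models

### 2.1 The likelihood bound

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I)$. We use the forward SDE $\mathrm dx=\mathrm dW$ on $[0,T]$ and the prior $\pi=\varphi_T$. A score-based model $s(x,t)$ defines the reverse SDE
$$\mathrm dy=s(y,T-u)\,\mathrm du+\mathrm dW,\qquad y(0)\sim\pi .$$
We write $p^{\rm SDE}_s$ for the density of $y(T)$. Theorem 3 of [1] states that
$$-\log p_s^{\rm SDE}(x)\le\mathcal L_s(x):=\mathbb E\Big[-\log\pi(x(T))+\int_0^T\big(\nabla\!\cdot s+\tfrac12\|s\|^2\big)(x(t),t)\,\mathrm dt\ \Big|\ x(0)=x\Big].\tag{1}$$
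Averaged over the data, $\mathcal L_s$ is the likelihood-weighted score matching loss, up to a term independent of $s$.

### 2.2 Maximum likelihood on arbitrary data

We receive independent samples from a distribution $p$ with $\mathbb E_p\|x\|^4\le R^4$, where $R\ge2$ is known. The distribution need not have a density. Our benchmark is
$$\mathcal Q_k=\Big\{\sum_{i=1}^k\alpha_i\,\varphi_{\sigma_i^2}(x-\mu_i):\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \mu_i\in\mathbb R^D,\ \sigma_i\ge1\Big\}.$$
Without a lower limit on the variances the likelihood can be unbounded, and we choose units in which this limit is one. We seek a score-based model with
$$\mathbb E_p\mathcal L_s\le\inf_{q\in\mathcal Q_k}\mathbb E_p[-\log q]+\epsilon .$$

## 3 Bounding the likelihood with supersolutions

### 3.1 A closed-form bound

The tightness theorem of [1] concerns scores of solutions of the heat equation. We need only an inequality. Call a smooth positive function $\rho$ on $\mathbb R^D\times[0,T]$ a *supersolution* if
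$$\partial_t\rho\ge\tfrac12\Delta\rho\qquad\text{and}\qquad\int\rho(x,t)\,\mathrm dx\le1\ \text{ for all }t .$$
We also require, uniformly in $t$, that $\nabla\log\rho$ grows at most linearly and that $\nabla^2\log\rho$ and $\partial_t\log\rho$ grow at most polynomially.

**Theorem 1.** *If $\rho$ is a supersolution and $s=\nabla\log\rho$, then*
$$-\log p^{\rm SDE}_s(x)\le\mathcal L_s(x)\le-\log\rho(x,0)+\frac{\|x\|^2}{2T}.$$

*Sketch of proof.* Apply Itô's formula to $\log\rho$ along the forward SDE. Its drift dominates the integrand in (1). ∎

Supersolutions form a convex set. We can therefore mix them and optimize the mixture through $\log\rho(x,0)$, without simulating an SDE.

### 3.2 Proximal score models

Fix an integer $m\ge8$. Let $\mathcal M$ be the convex set of symmetric tensors of order $2m$ whose $D^m\times D^m$ flattening is positive semidefinite with trace one. It contains $v^{\otimes2m}$ for each unit vector $v$. For $M\in\mathcal M$ and $\beta\in(0,1]$, put
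$$G(w)=\frac{\langle M,w^{\otimes2m}\rangle}{(4m)^m},\qquad U_\beta(z)=\min_w\Big\{\beta G(w)+\tfrac12\|z-w\|^2\Big\}.$$
The function $G$ is convex (Lemma 1). Write $U=U_1$, and call the minimizer $w(z)$ for $\beta=1$ the *residual*. The proximal model with center $c$ and scale $\sigma$ is
$$b(x,t)=\varphi_\tau(x-c)\exp\Big(U_\beta\Big(\frac{x-c}{\sqrt\tau}\Big)-\beta\Big),\qquad\tau=\sigma^2+t,\quad\beta=\frac{\sigma^2}{\tau}.\tag{2}$$

**Theorem 2.** *Every proximal model is a supersolution. Moreover, $b(\cdot,0)$ is pointwise at most the density of the normalizing flow $c+\sigma(\xi+\nabla G(\xi))$, where $\xi\sim\mathcal N(0,I)$.*

*Sketch of proof.* Both claims reduce to $\Delta G-w\cdot\nabla G+2G\le1$. This follows from the positivity and unit trace of $M$, with no dependence on $D$. ∎

Let $z=(x-c)/\sigma$ and $w=w(z)$. The denoiser of this model is
$$\hat\mu(x)=x+\sigma^2\nabla\log b(x,0)=x-\sigma w .$$
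Completing the square gives, for every $\mu$,
$$\log\frac{\varphi_{\sigma^2}(x-\mu)}{b(x,0)}=1+\frac{\langle\mu-c,w\rangle}{\sigma}-G(w)-\frac{\|\mu-\hat\mu(x)\|^2}{2\sigma^2}.\tag{3}$$
The advantage of the Gaussian is linear in its distance from $c$, while its penalty is quadratic in its distance from $\hat\mu(x)$. Suppose the residual is small in the direction $\mu-c$. Then either $b$ has the higher likelihood at $x$, or $\hat\mu(x)$ is much closer to $\mu$ than $c$ is.

### 3.3 Polynomial score models

A Gaussian near $c$ can be approximated by polynomials. Let $h$ be the vector of orthonormal Hermite polynomials on $\mathbb R^D$ of degree at most $d=10\cdot2^{18}m$. Define
$$H(x,0)=\varphi_{\sigma^2}(x-c)\,h(z)h(z)^{\mathsf T},\qquad H(\cdot,t)=H(\cdot,0)*\varphi_t.\tag{4}$$
Each entry of $H$ is a Gaussian times an explicit polynomial, and $\int H\,\mathrm dx=I$.

## 4 Matching the likelihood of Gaussian mixtures

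### 4.1 Training

Set $\delta=e^{-m}$ and $T=\bar R=R^2e^m$. Let $\mathcal B$ be the centered ball of radius $\bar R$, and let $\bar p$ be the law of a datapoint projected onto $\mathcal B$. Define
$$\zeta_j=256\cdot2^{(4/3)^j},\qquad\text{so that}\qquad\zeta_0=512,\quad\zeta_{j-1}=4\zeta_j^{3/4}.$$
Let $J$ be the least index with $\zeta_J\ge\bar R$. Below, $\Pi$ denotes Euclidean projection, and every step uses fresh samples.

**Step 1: fitting one proximal model.** Given $c\in\mathcal B$ and $\sigma\ge1$, let $Y=(2\bar R)^{2m}$ and $n=\lceil4Y^2\rceil$. Start from any $M_1\in\mathcal M$. At iteration $i$, draw $x_i\sim\bar p$ and compute $w_i=w(z_i)$ and $U(z_i)$ using $M_i$. Then set
$$M_{i+1}=\Pi_{\mathcal M}\Big(M_i+\frac{2}{Y\sqrt n}\,y_i\Big),\qquad y_i=\frac{w_i^{\otimes2m}}{(4m)^m(1+U(z_i))}.$$
Return one of $M_1,\dots,M_n$, chosen uniformly. This is stochastic gradient ascent on the concave objective $\mathbb E_{\bar p}\log(1+U)$.

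**Step 2: recentering at denoised samples.** Build one tree for each scale $\sigma=e^{i\delta/D}$ with $0\le i\le\lceil(D/\delta)\log(2\bar R)\rceil$. The root has level $J$ and center $0$. Every node runs Step 1. A node of level $j\ge1$ then draws $\lceil\zeta_j^m\rceil$ samples $x\sim\bar p$. For each of them it creates a child of level $j-1$ centered at $\Pi_{\mathcal B}\hat\mu(x)$.

**Step 3: mixing.** Let $X(x,t)$ be the block-diagonal matrix with blocks (2) and (4) for every node, and let $N$ be its size. Put
$$\rho_A=\langle A,X\rangle,\qquad\mathcal A=\{A\succeq0:\operatorname{tr}A=1\},\qquad\mathcal A_\delta=(1-\delta)\mathcal A+\delta I/N .$$
Run $n'=\lceil4N^2/\delta^4\rceil$ steps of projected stochastic gradient ascent on $\mathbb E_p\log\rho_A(x,0)$ over $\mathcal A_\delta$, with step size $2\delta/(N\sqrt{n'})$. Let $\hat A$ be the average iterate. The output is
$$\hat\rho=\rho_{\hat A},\qquad\hat s=\nabla\log\hat\rho .$$

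### 4.2 Bounding the excess negative log-likelihood

An expectation without a subscript is now over the randomness of training.

**Theorem 3.** *Training uses $(DRe^m)^{O(m)}$ samples and expected time, and $\hat\rho$ is a supersolution. For every $k\ge1$ and every $q\in\mathcal Q_k$,*
$$\mathbb E\sup_{\eta\in[0,1]}\mathbb E_p\log\Big(1-\eta+\eta\,\frac{q(x)}{\hat\rho(x,0)}\Big)\le\varepsilon_{m,k}:=\min\big\{k\,16^{-m}+10e^{-m},\ m\,k^{4/m}\big\}.$$

*Sketch of proof.* Fix one component of $q$, with mean $\mu$. For any data distribution, Step 1 bounds a weighted $2m$-th moment of the residual in each direction. By (3), a node within $\sigma\sqrt m\,\zeta_j$ of $\mu$ either dominates the component on almost all the data, or is likely to have a child within $\sigma\sqrt m\,\zeta_{j-1}$ of $\mu$. At level zero the distance is $O(\sigma\sqrt m)$, and a polynomial model dominates the component on almost all the remaining data. Replacing each component in this way gives a feasible point for the concave problem in Step 3. ∎

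Taking $\eta=1$ and applying Theorem 1 gives our main guarantee.

**Corollary 1.** *Let $\epsilon\in(0,1/2]$ and $m=\max\{8,\lceil\log(12k/\epsilon)\rceil\}$. Training takes expected time $(DRk/\epsilon)^{O(\log(k/\epsilon))}$, and*
$$\mathbb E\,\mathbb E_p[-\log p^{\rm SDE}_{\hat s}]\le\mathbb E\,\mathbb E_p\mathcal L_{\hat s}\le\inf_{q\in\mathcal Q_k}\mathbb E_p[-\log q]+\epsilon .$$
*In particular, if $p$ has finite differential entropy, then*
$$\mathbb E\,D_{\rm KL}(p\,\|\,p^{\rm SDE}_{\hat s})\le\inf_{q\in\mathcal Q_k}D_{\rm KL}(p\,\|\,q)+\epsilon .$$

The second term in $\varepsilon_{m,k}$ gives a polynomial-time guarantee for large mixtures. If $k$ and $R$ are polynomial in $D$, then for every $a>0$ a constant $m$ gives an excess of $O(D^{a-1})$ nats per dimension.

The same guarantees hold for a model with exact likelihoods. Replace each block $b(\cdot,0)$ by the flow density of Theorem 2. The result is a probability density $\hat p\ge\hat\rho(\cdot,0)$. Evaluating a flow component takes one convex minimization and one determinant, and sampling it takes one gradient evaluation. A polynomial component can be sampled coordinate by coordinate, since each conditional density is a univariate Gaussian times an explicit polynomial.

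### 4.3 Bounding the log-likelihood on individual datapoints

An average guarantee could hide poor performance on part of the data. Small values of $\eta$ in Theorem 3 rule this out.

**Corollary 2.** *Let $\eta\in(0,1/2]$.*

1. *For every $q\in\mathcal Q_k$, we have $\log\hat\rho(x,0)\ge\log q(x)-\log(e/\eta)$ with probability at least $1-2\eta-\varepsilon_{m,k}$ over training and $x\sim p$.*
2. *Suppose $k$ balls of radii at least $\sqrt D$ have volumes summing to $V$, and their union has probability $\alpha$. Then the set $\{x:\hat\rho(x,0)\ge\eta/(9\sqrt D\,V)\}$ has volume at most $9\sqrt D\,V/\eta$ and expected probability at least $\alpha-2\eta-\varepsilon_{m,k}$.*

The lower limit on the radii is again a choice of units, which affects the running time through $R$.

### 4.4 A matching lower bound on the exponent

A statistical query algorithm accesses $p$ by choosing functions $f:\mathbb R^D\to[-1,1]$. For each it receives $\mathbb E_pf$, up to an adversarial error of at most $\kappa$.

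**Theorem 4.** *There is a constant $c_0>0$ with the following property. Fix $k\ge2$ and $\epsilon\in(0,c_0]$, and let $D$ be sufficiently large. Suppose an algorithm makes $n$ statistical queries with tolerance $\kappa$. Suppose that for every $p$ with $R=2\sqrt D$ it returns, with probability at least $1/2$, a density $\hat p$ such that*
$$\mathbb E_p\log\hat p\ge\sup_{q\in\mathcal Q_k}\mathbb E_p\log q-\epsilon .$$
*Then $n/\kappa^2\ge D^{c_0\log(k/\epsilon)}$.*

*Sketch of proof.* We hide a small distant cluster in each of $k-1$ random directions. We then perturb the bulk so that $\Omega(\log(k/\epsilon))$ moments remain Gaussian. A mixture gains likelihood from these clusters, but the queries cannot find them. ∎

For data drawn from a mixture with identity covariances, the exponent of $D$ can be made a constant [7]. The hard instances in Theorem 4 rely on misspecification.

### 4.5 Numerical stability

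The algorithm solves several convex subproblems. We analyze it with exact solutions, and show in Appendix B that approximate solutions suffice. Running times count arithmetic operations.

### 4.6 Related work

For data drawn from a mixture with identity covariances, Diakonikolas and Kane [7] learn in total variation in time $\mathrm{poly}(Dk/\epsilon)+(k/\epsilon)^{O(\log^2k)}$. Gatmiry, Kelner and Lee [5] obtain a quasi-polynomial diffusion algorithm, with the seventh power of a logarithm in the exponent and a minimum weight assumption. Their result also covers continuous mixtures, and ref. [6] covers well-conditioned covariances. We treat neither class. Robust algorithms such as [11] require the data to be close to a mixture in total variation. Greedy likelihood maximization [10] applies to arbitrary data but needs a non-convex optimization oracle. Closest in spirit is ref. [9], which uses ellipsoids to compete with balls on arbitrary data.

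Several of our tools are borrowed.

- Theorem 1 is a verification argument for the bound of [1]; see [3, 21] for the variational and control viewpoints.
- The set $\mathcal M$ is the sum-of-squares relaxation used for clustering in [12, 13]. Those works assume certifiable moment bounds, which hold for subgaussian clusters [14].
- Repeated recentering appears in list-decodable estimation [15].
- The flow in Theorem 2 is a convex potential flow [16], and its use is akin to Maurey's inf-convolution approach to concentration [22].
- Squared Hermite and positive semidefinite density models come from [17, 18]. Ref. [19] applies positive semidefinite density fitting to Gaussian mixtures.
- Theorem 4 follows the hidden-direction method of [23].

To our knowledge, the proximal models, their use through (3), and the resulting guarantee on arbitrary data are new.

## 5 Conclusion

A score-based diffusion model can be trained in quasi-polynomial time to match the likelihood of the best spherical Gaussian mixture, on any data with a bounded fourth moment. The added flexibility of the model makes this possible. Data that would defeat a clustering algorithm instead give a proximal model a higher likelihood.

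**Limitations.** Our algorithm optimizes a closed-form upper bound on the score matching objective over a purpose-built architecture. It says nothing about gradient descent on standard networks. Its constants are far from practical, and its sample complexity is quasi-polynomial. Theorem 4 applies only to statistical query algorithms, while ours also uses individual samples. It is therefore evidence for the optimality of the exponent, and does not prove it for all algorithms.

## References

[1] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.

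[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[5] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[6] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

[7] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[8] C. Tosh, S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. JMLR, 2018.

[9] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. COLT, 2025.

[10] J. Li, A. Barron. Mixture density estimation. NeurIPS, 1999.

[11] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC, 2022.

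[12] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[13] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[14] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.

[15] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[16] C.-W. Huang, R. T. Q. Chen, C. Tsirigotis, A. Courville. Convex potential flows. ICLR, 2021.

[17] A. R. Gallant, D. Nychka. Semi-nonparametric maximum likelihood estimation. Econometrica, 1987.

[18] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. NeurIPS, 2020.

[19] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

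[21] J. Berner, L. Richter, K. Ullrich. An optimal control perspective on diffusion-based generative modeling. TMLR, 2024.

[22] B. Maurey. Some deviation inequalities. Geometric and Functional Analysis, 1991.

[23] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[24] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[25] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A Proofs

**Notations.** Logarithms are natural and $a_+=\max(a,0)$. Tensors and matrices carry the Frobenius norm. A function has *weight* at most $\omega$ if it equals $\langle A,X(\cdot,0)\rangle$ for some $A\succeq0$ with $\operatorname{tr}A\le\omega$. For every node, $b(\cdot,0)$ has weight at most one. If $\deg P\le d$, then $\varphi_{\sigma^2}(x-c)P(z)^2$ has weight at most $\|P\|^2_{L^2(\varphi_1)}$.

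**Assumptions.** Outside the proof of Theorem 4, we assume $m\ge8$, $R\ge2$ and $\mathbb E_p\|x\|^4\le R^4$.

We use the regret bound for online gradient ascent [20]. Let $\mathcal K$ be closed and convex with diameter at most $2$. Let $\|y_i\|\le Y$ and $\theta_{i+1}=\Pi_{\mathcal K}(\theta_i+2y_i/(Y\sqrt n))$, with $\theta_1\in\mathcal K$. Then
$$\sum_{i=1}^n\langle\theta-\theta_i,y_i\rangle\le2Y\sqrt n\qquad\text{for all }\theta\in\mathcal K.\tag{5}$$

### Proof of Theorem 1

Ref. [1] proves (1) for globally Lipschitz scores, so we first check it under our growth conditions.

Since $s$ is smooth with linear growth, the reverse SDE is well posed and Girsanov's theorem applies [24, Corollary 3.5.16]. Relative to Brownian motion started from Lebesgue measure, its law has density
$$\pi(y(0))\exp\Big(\int s\cdot\mathrm dy-\tfrac12\int\|s\|^2\,\mathrm du\Big).$$
The reference measure is invariant under time reversal. With $x(t)=y(T-t)$, we have $\int s\cdot\mathrm dy=-\int s\cdot\mathrm dx-\int\nabla\!\cdot s\,\mathrm dt$. Hence a version of the density, which we use throughout, is
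$$p_s^{\rm SDE}(x)=\mathbb E\Big[\pi(x(T))\exp\Big(-\!\int s\cdot\mathrm dx-\!\int\big(\nabla\!\cdot s+\tfrac12\|s\|^2\big)\mathrm dt\Big)\ \Big|\ x(0)=x\Big].$$
Jensen's inequality gives (1).

The supersolution inequality is equivalent to
$$(\partial_t+\tfrac12\Delta)\log\rho\ge\nabla\!\cdot s+\tfrac12\|s\|^2 .$$
By Itô's formula,
$$\mathcal L_s(x)\le-\log\rho(x,0)+\mathbb E\log\frac{\rho(x(T),T)}{\varphi_T(x(T)-x)}+\mathbb E\log\frac{\varphi_T(x(T)-x)}{\pi(x(T))}.$$
By Jensen's inequality, the middle term is at most $\log\int\rho(\cdot,T)\le0$. The last term equals $\|x\|^2/(2T)$. ∎

### Proof of Theorem 2

**Lemma 1.** *For $M\in\mathcal M$, the function $G$ is nonnegative and convex, and $\Delta G-w\cdot\nabla G+2G\le1$.*

*Proof.* Define a linear functional on forms of degree $2m$ in a variable $v$ by $\tilde{\mathbb E}[v_{i_1}\cdots v_{i_{2m}}]=M_{i_1\dots i_{2m}}$. It is nonnegative on sums of squares, and $\tilde{\mathbb E}\|v\|^{2m}=1$.

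Let $F(w)=\tilde{\mathbb E}\langle v,w\rangle^{2m}\ge0$. Its second derivative in a direction $a$ is
$$2m(2m-1)\,\tilde{\mathbb E}\big[\langle v,w\rangle^{2m-2}\langle v,a\rangle^2\big]\ge0,$$
so $F$ is convex.

Put $e_j=\tilde{\mathbb E}[\langle v,w\rangle^{2j}\|v\|^{2m-2j}]\ge0$. For $1\le j<m$, the bilinear form $\tilde{\mathbb E}[PQ\|v\|^{2(m-j-1)}]$ is positive semidefinite on forms of degree $j+1$. Cauchy–Schwarz with $P=\langle v,w\rangle^{j+1}$ and $Q=\langle v,w\rangle^{j-1}\|v\|^2$ gives $e_j^2\le e_{j-1}e_{j+1}$. Since $e_0=1$, induction gives $e_j^{j+1}\le e_{j+1}^j$. Thus
$$\Delta F=2m(2m-1)e_{m-1}\le4m^2F^{1-1/m}.$$
Dividing by $(4m)^m$ and using Young's inequality,
$$\Delta G\le mG^{1-1/m}\le(m-1)G+1 .$$
The claim follows from $w\cdot\nabla G=2mG$. ∎

By convexity, $w\mapsto z=w+\beta\nabla G(w)$ is a diffeomorphism, and its inverse gives the minimizer defining $U_\beta(z)$. The inverse is nonexpansive and fixes $0$, so $\|w\|\le\|z\|$. Differentiation gives
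$$\nabla U_\beta=z-w=\beta\nabla G(w),\qquad\partial_\beta U_\beta=G(w),\qquad\nabla^2U_\beta=I-(I+\beta\nabla^2G)^{-1}\preceq\beta\nabla^2G .$$
Substituting into (2), with $z=(x-c)/\sqrt\tau$, we obtain
$$\begin{aligned}2\tau\,\frac{(\partial_t-\frac12\Delta)b}{b}&=(z-\nabla U_\beta)\cdot\nabla U_\beta-\Delta U_\beta-2\beta G+2\beta\\&\ge\beta\,(w\cdot\nabla G-\Delta G-2G+2)>0 .\end{aligned}$$

If $w$ is standard Gaussian, then $z$ has density $\varphi_1(w)/\det(I+\beta\nabla^2G(w))$. We have $\log\det(I+S)\le\operatorname{tr}S$ for $S\succeq0$. The logarithm of the ratio of this density to $\varphi_1(z)$ is therefore at least
$$\tfrac12\|z-w\|^2+\beta(w\cdot\nabla G-\Delta G)\ge\tfrac12\|z-w\|^2+2\beta G-\beta\ge U_\beta(z)-\beta .$$
This proves $\int b(\cdot,t)\le1$. At $t=0$ it proves the claim about the flow.

Finally, $\nabla\log b=-w/\sqrt\tau$ is Lipschitz. The function $\partial_t\log b$ grows at most quadratically, because $\beta G(w)\le\|z\|^2/2$. ∎

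### Proof of Theorem 3

We first analyze one node, then one tree, and then the mixing step.

**Lemma 2.** *Fix $c\in\mathcal B$, $\sigma\ge1$ and a unit vector $v$. Let $g(u)=(u^2/4m)^m$. The output of Step 1 satisfies*
$$\mathbb E\,\mathbb E_{\bar p}\,\frac{g(\langle v,w(z)\rangle)}{1+U(z)}\le2 .$$

*Proof.* Elements of $\mathcal M$ have norm at most one. Since $\|w_i\|\le\|z_i\|\le2\bar R$, we have $\|y_i\|\le Y$. Also,
$$\langle M_i,y_i\rangle=\frac{G(w_i)}{1+U(z_i)}\le1 .$$
Applying (5) with $\theta=v^{\otimes2m}$ gives
$$\frac1n\sum_{i=1}^n\frac{g(\langle v,w_i\rangle)}{1+U(z_i)}\le1+\frac{2Y}{\sqrt n}\le2 .$$
Take expectations and use that $x_i$ is independent of $M_i$. ∎

**Lemma 3.** *Let $\zeta\ge256$ and $r=\sqrt m\,\zeta$. Fix $c\in\mathcal B$, $\sigma\ge1$ and $\mu$ such that $\nu=(\mu-c)/\sigma$ has norm at most $r$. For the model $b$ returned by Step 1, put*
$$\ell(x)=\log\frac{\varphi_{\sigma^2}(x-\mu)}{e\delta\,b(x,0)} .$$
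*There is a set $S$, depending on $b$, such that $\mathbb E\,\mathbb E_{\bar p}[\ell_+\mathbf 1_{S^c}]\le2\zeta^{-m/2}$ and every $x\in S$ satisfies*
$$\ell(x)\le5m\zeta^{3/2},\qquad\|\mu-\hat\mu(x)\|\le4\sigma\sqrt m\,\zeta^{3/4},\qquad|\langle\nu,z\rangle|\le3r^2 .$$

*Proof.* Write $\nu=\|\nu\|v$ with $v$ a unit vector. Let $u=\langle v,w\rangle$ and $a=z-w$. Since $U=G(w)+\|a\|^2/2$,
$$\ell=m+\langle\nu,z\rangle-\tfrac12\|\nu\|^2-U=m+\|\nu\|u-G(w)-\tfrac12\|\nu-a\|^2.\tag{6}$$
Define $S=\{\ell>0,\ u\le4\sqrt{m\zeta}\}$.

On $S$ we have $\|\nu\|u\le4m\zeta^{3/2}\le r^2/4$. Hence (6) gives
$$\ell+\tfrac12\|\nu-a\|^2\le5m\zeta^{3/2}.$$
Since $\sigma(\nu-a)=\mu-\hat\mu(x)$ and $\sqrt{10}<4$, the first two bounds follow. The second implies $\|\nu-a\|\le r$, so
$$\langle\nu,z\rangle=\|\nu\|u+\langle\nu,a\rangle\le r^2/4+2r^2 .$$
Also, $\ell>0$ implies $\langle\nu,z\rangle>-m$. This proves the third bound.

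Now suppose $\ell>0$ and $u=4\sqrt{m\zeta}\,\lambda$ with $\lambda>1$. Then
$$\ell\le m+\|\nu\|u\le r^2\lambda/3 .$$
We have $r\|a\|\le r^2+\|a\|^2/4\le r^2+U/2$. The first form of (6) therefore gives
$$U\le m+\|\nu\|u+r\|a\|\le r^2\lambda/3+r^2+U/2 .$$
Thus $1+U\le3r^2\lambda$, and $\ell(1+U)\le m^2\zeta^4\lambda^2$. On the other hand, $g(u)=(4\zeta)^m\lambda^{2m}$. As $m\ge8$, we conclude that
$$\ell\le\zeta^{-m/2}\,\frac{g(u)}{1+U}.$$
Lemma 2 completes the proof. ∎

**Lemma 4.** *Let $r=512\sqrt m$ and $\|\nu\|\le r$. There is a polynomial $P$ of degree at most $d$ such that $\|P\|^2_{L^2(\varphi_1)}\le1+\delta$ and*
$$P(z)^2\ge e^{\langle\nu,z\rangle-\|\nu\|^2/2}\qquad\text{whenever }|\langle\nu,z\rangle|\le3r^2 .$$

*Proof.* Note that $d=10r^2$. The degree-$d$ Taylor polynomial $E_d$ of the exponential satisfies
$$|e^y-E_d(y)|\le e^{|y|}\frac{|y|^{d+1}}{(d+1)!}\le2^{-d-1}e^{3|y|}.$$
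Put $\gamma=2^{-d}e^{6r^2}\le\delta/10$ and $y=\langle\nu,z\rangle/2$, and define
$$P(z)=(1-\gamma)^{-1}e^{-\|\nu\|^2/4}E_d(y).$$
For $|y|\le3r^2/2$, the Taylor error is at most $\gamma e^y$. This gives the pointwise bound.

In $L^2(\varphi_1)$, the function $e^{y-\|\nu\|^2/4}$ has norm one, and the Taylor error has norm at most $2^{-d-1}\sqrt2\,e^{9r^2/4}\le\gamma$. Hence $\|P\|^2\le(1+\gamma)^2/(1-\gamma)^2\le1+\delta$. ∎

**Lemma 5.** *Let $\Lambda_0=0$, and let $\Lambda_j=5m\zeta_j^{3/2}$ for $j\ge1$. Fix $j\ge0$, $\mu\in\mathcal B$ and a scale $\sigma$ from Step 2. There is a positive function $f$ of weight at most $1+4\delta$, depending on the tree, such that*
$$\mathbb E\,\mathbb E_{\bar p}\Big(\log\frac{\varphi_{\sigma^2}(x-\mu)}{f(x)}-\Lambda_j\Big)_+\le6\,\zeta_j^{-m/2}.$$

*Proof.* If $j>J$, apply Lemma 3 at the root with $\zeta=\zeta_j$, and take $f=e\delta\,b(\cdot,0)$.

Otherwise, walk down the tree of scale $\sigma$. From a node of level $i>j$, move to its first child within distance $\sigma\sqrt m\,\zeta_{i-1}$ of $\mu$. Stop if there is no such child, or upon reaching level $j$. Every visited node of level $i$, including the root, is within $\sigma\sqrt m\,\zeta_i$ of $\mu$.

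Let $f=e\delta\,b(\cdot,0)$ for the final node. If that node has level zero, add $\varphi_{\sigma^2}(x-c)P(z)^2$ with $P$ from Lemma 4. The weight is at most $e\delta+1+\delta\le1+4\delta$.

The node visited at level $i$ and its center are determined by the randomness used at higher levels. Conditionally on that randomness, Lemma 3 applies with $\zeta=\zeta_i$. Let $\ell_i$ and $S_i$ be the resulting function and set.

*Stopping at a level $i>j$.* Condition also on the model trained at this node, and let $\theta=\bar p(S_i)$. A sample in $S_i$ produces a suitable child, since $4\zeta_i^{3/4}=\zeta_{i-1}$ and projection onto $\mathcal B$ does not increase the distance to $\mu$. So the walk stops here with probability at most $(1-\theta)^{n_i}$, where $n_i=\lceil\zeta_i^m\rceil$. If it stops, the inner expectation in the lemma is at most
$$\mathbb E_{\bar p}[(\ell_i)_+\mathbf 1_{S_i^c}]+5m\zeta_i^{3/2}\theta .$$
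Since $\theta(1-\theta)^{n_i}\le1/n_i$, this event contributes at most
$$2\zeta_i^{-m/2}+5m\zeta_i^{3/2-m}\le3\zeta_i^{-m/2}.$$

*Reaching level $j$.* The integrand vanishes on $S_j$. This follows from Lemma 3 if $j\ge1$, and from Lemmas 3 and 4 if $j=0$. Outside $S_j$ the integrand is at most $(\ell_j)_+$. This event therefore contributes at most $2\zeta_j^{-m/2}$.

Finally, $\zeta_{i+1}\ge2^{1/3}\zeta_i$ and $m\ge8$ imply $\sum_{i\ge j}\zeta_i^{-m/2}\le2\zeta_j^{-m/2}$. ∎

We can now prove the theorem.

**Dominating the mixture.** Let $q=\sum_i\alpha_i\varphi_{\sigma_i^2}(x-\mu_i)$, and consider $x\in\mathcal B$. Projecting $\mu_i$ onto $\mathcal B$ does not decrease the $i$-th component at $x$. Neither does then replacing $\sigma_i$ by $\min(\sigma_i,2\bar R)$. Rounding this scale up to the grid decreases the component by a factor of at most $e^\delta$. Hence
$$q\le e^\delta\sum_i\alpha_iq_i\qquad\text{on }\mathcal B,$$
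where each $q_i$ is a Gaussian covered by Lemma 5. Fix $j$, let $f_i$ be the function that the lemma gives for $q_i$, and set
$$f=e^\delta\sum_i\alpha_if_i+\delta\varphi_1 .$$
The density $\varphi_1$ is an entry of the polynomial block at the root of scale one. So $f$ has weight at most $e^\delta(1+4\delta)+\delta\le e^{6\delta}$.

On $\mathcal B$,
$$\log\frac qf\le\max_i\log\frac{q_i}{f_i}\le\Lambda_j+\sum_i\Big(\log\frac{q_i}{f_i}-\Lambda_j\Big)_+ .$$
Outside $\mathcal B$, the bound $q\le\varphi_1(0)$ gives
$$\log\frac qf\le m+\tfrac12\|x\|^2\le\|x\|^4/\bar R^2 .$$
The restriction of $p$ to $\mathcal B$ is at most $\bar p$, and $R^4/\bar R^2=\delta^2$. Therefore $\psi=6\delta+(\log(q/f))_+$ satisfies
$$\mathbb E\,\mathbb E_p\psi\le\Lambda_j+6k\zeta_j^{-m/2}+7\delta.\tag{7}$$
Normalizing the matrix that represents $f$ gives $A^*\in\mathcal A$ with $q\le e^\psi\rho_{A^*}(\cdot,0)$ everywhere.

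**The mixing step.** Condition on the trees, and let $\Phi(A)=\mathbb E_p\log\rho_A(x,0)$. This function is concave. It is finite on $\mathcal A_\delta$, because there $\rho_A(\cdot,0)$ is bounded above and is at least $\delta\varphi_1/N$.

On $\mathcal A_\delta$ we have $\langle A,X\rangle\ge(\delta/N)\operatorname{tr}X$, so the stochastic gradient $X/\langle A,X\rangle$ has norm at most $N/\delta$. By (5) and concavity,
$$\mathbb E\,\Phi(\hat A)\ge\sup_{\mathcal A_\delta}\Phi-\delta\ge\sup_{\mathcal A}\Phi+\log(1-\delta)-\delta\ge\sup_{\mathcal A}\Phi-3\delta.\tag{8}$$
Since $\psi\ge0$, at $t=0$ we have $(1-\eta)\hat\rho+\eta q\le e^\psi\rho_{(1-\eta)\hat A+\eta A^*}$. It follows that
$$\sup_{\eta\in[0,1]}\mathbb E_p\log\Big(1-\eta+\eta\frac q{\hat\rho}\Big)\le\mathbb E_p\psi+\sup_{\mathcal A}\Phi-\Phi(\hat A).$$
By (7) and (8), the right side has expectation at most
$$\Lambda_j+6k\zeta_j^{-m/2}+10\delta.\tag{9}$$

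For $j=0$, (9) is at most $k16^{-m}+10\delta$. For the other bound, take the least $j$ with $\zeta_j^{m/2}\ge k$.

- If $j=0$, then (9) is at most $7\le mk^{4/m}$.
- If $j\ge1$, then $k^{4/m}>\zeta_{j-1}^2\ge512^2$ and $\zeta_j^{3/2}=\zeta_{j-1}^2/16$. So (9) is at most $\frac5{16}mk^{4/m}+7\le mk^{4/m}$.

**The output is a supersolution.** The differential inequality and the mass bound follow from Theorem 2, from (4), and from $\operatorname{tr}\hat A=1$. The growth conditions are preserved by finite sums, so it remains to check them for a polynomial block.

Let $A'\succ0$ be the corresponding diagonal block of $\hat A$. Then $\langle A',H\rangle=\varphi_\tau(x-c)\,Q(x,t)$, where
$$Q(x,t)=\mathbb E_{\xi\sim\mathcal N(0,I)}\Big[(h^{\mathsf T}A'h)\Big(\frac{\sigma(x-c)}{\tau}+\sqrt{1-\beta}\,\xi\Big)\Big].$$
This is a polynomial of degree $2d$ in $x$, with coefficients smooth in $t$. Since $A'\succ0$, the function $(h^{\mathsf T}A'h)(y)$ is at least a positive multiple of $(1+\|y\|^2)^d$. By Jensen's inequality, $Q$ is at least a positive multiple of $(1+\|x\|^2)^d$, uniformly on $[0,T]$. The required derivatives of $\log Q$ are therefore bounded.

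**Complexity.** Minimality of $J$ gives $(4/3)^J=O(\log\bar R)$, so $\prod_{j\le J}\zeta_j=\bar R^{O(1)}$. Each tree thus has $\bar R^{O(m)}$ nodes. There are $O(De^m\log\bar R)$ trees, and $h$ has at most $(D+1)^d$ entries. Hence $N$, $n$ and $n'$ are all $(D\bar R)^{O(m)}=(DRe^m)^{O(m)}$. Each iteration takes expected time polynomial in these quantities (Appendix B). ∎

### Proofs of Corollaries 1 and 2

Theorems 1 and 3 bound the excess in Corollary 1 by
$$k16^{-m}+10\delta+\frac{R^2}{2T}\le12ke^{-m}\le\epsilon .$$
Subtracting the entropy of $p$ gives the statement about KL divergence.

For Corollary 2, let $Z=q/\hat\rho(\cdot,0)$. Then
$$\log(1-\eta+\eta Z)\ge-2\eta+\mathbf 1\{Z\ge e/\eta\},$$
and the first claim follows from Theorem 3.

For the second claim, assign to each ball $B_i$ of radius $r_i$ the concentric Gaussian with variance $r_i^2/D\ge1$ and weight $\operatorname{vol}(B_i)/V$. By Stirling's formula, on the union of the balls this mixture is at least
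$$\frac{(D/2e)^{D/2}}{\Gamma(D/2+1)\,V}\ge\frac1{3\sqrt D\,V}.$$
The first claim and $3e<9$ give the coverage. The volume bound follows from $\int\hat\rho(\cdot,0)\le1$. ∎

### Proof of Theorem 4

**The hard distributions.** Let $\omega=\epsilon/(k-1)$ and $l=\lfloor\frac1{10}\log(1/\omega)\rfloor$. For small $c_0$ we have $l\ge1$ and $e^{-20l}\le\omega\le e^{-10l}$.

Put $a=10\sqrt l$ and $a_i=i/\sqrt l$ for $0\le i\le l$. Let $\lambda_i$ be the Lagrange weights satisfying $P(a)=\sum_i\lambda_iP(a_i)$ whenever $\deg P\le l$. Then
$$\sum_i|\lambda_i|\le\sum_i\frac{(10l)^l}{i!\,(l-i)!}\le(20e)^l\le e^{4l}.$$
With $\phi$ the standard normal density on $\mathbb R$, define
$$\phi^*=\phi+\omega\Big(\mathbf 1_{[a,a+1]}-\sum_i\lambda_i\mathbf 1_{[a_i,a_i+1]}\Big).$$
Since $\phi\ge e^{-3l}$ on $[0,\sqrt l+1]$, this is a probability density. It has the same moments as $\phi$ up to degree $l$, and it gives mass at least $\omega$ to $[a,a+1]$.

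For an orthonormal frame $V=(v_1,\dots,v_{k-1})$, let $p_V$ have independent $\phi^*$ coordinates along the $v_i$. Let it be independently standard Gaussian on their orthogonal complement. For large $D$, it satisfies the moment bound with $R=2\sqrt D$.

Consider the mixture
$$q_V=(1-\epsilon)\varphi_1+\omega\sum_i\varphi_1(\cdot-av_i)\in\mathcal Q_k .$$
The ratio $q_V/\varphi_1$ is always at least $1-\epsilon$. It is at least $\omega e^{a^2/2}\ge e^{30}$ if some $\langle v_i,x\rangle\ge a$, which has probability at least $1-e^{-\epsilon}\ge\epsilon/2$. Hence $\mathbb E_{p_V}\log(q_V/\varphi_1)\ge2\epsilon$. A successful output must therefore satisfy
$$\mathbb E_{p_V}\log(\hat p/\varphi_1)\ge\epsilon.\tag{10}$$

**Correlations.** Work in $L^2(\varphi_1)$ and write $L_V=p_V/\varphi_1-1=L(V^{\mathsf T}x)$. The function $L$ is bounded, does not depend on $D$, and is orthogonal to polynomials of degree at most $l$. If $\hat L_i$ are its normalized Hermite coefficient tensors, then
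$$|\langle L_V,L_{V'}\rangle|=\Big|\sum_{i>l}\langle\hat L_i,(V^{\mathsf T}V')^{\otimes i}\hat L_i\rangle\Big|\le\|V^{\mathsf T}V'\|_{\rm op}^{l+1}\|L\|^2 .$$
For independent uniformly random frames, every entry of $\sqrt D\,V^{\mathsf T}V'$ has moments bounded uniformly in $D$. Thus
$$\chi:=\big(\mathbb E\langle L_V,L_{V'}\rangle^2\big)^{1/2}=O_{k,\epsilon}\big(D^{-(l+1)/2}\big).$$
Cauchy–Schwarz gives the first of the following inequalities for every scalar function $u(V)$. Duality then gives the second for every $f$:
$$\|\mathbb E[u(V)L_V]\|^2\le\chi\,\mathbb E\,u(V)^2,\qquad\mathbb E\langle f,L_V\rangle^2\le\chi\|f\|^2.\tag{11}$$

**The adversary.** Fix the random bits of the algorithm, and answer each query $f$ by $\mathbb E_{\varphi_1}f$. The queries and the output $\hat p$ then do not depend on $V$. By (11) and Markov's inequality, all these answers are valid for $p_V$ except with probability $n\chi/\kappa^2$ over $V$.

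Let $\mathcal V$ be the set of frames for which this $\hat p$ satisfies (10). If $\mathcal V$ has positive probability, put $p'=\mathbb E[p_V\mid\mathcal V]$. By Gibbs' inequality and (11),
$$\epsilon\le\mathbb E_{p'}\log\frac{\hat p}{\varphi_1}\le D_{\rm KL}(p'\,\|\,\varphi_1)\le\|\mathbb E[L_V\mid\mathcal V]\|^2\le\frac{\chi}{\Pr(\mathcal V)}.$$
Against an oracle that gives the Gaussian answer whenever it is valid, the average success probability is therefore at most $\chi(n/\kappa^2+1/\epsilon)$. For this to be at least $1/2$ when $D$ is large, we need $n/\kappa^2\ge D^{l/2}$. Since $l=\Omega(\log(k/\epsilon))$, the theorem follows. ∎

## B Numerical stability

The algorithm uses three convex subroutines.

- A residual minimizes a strongly convex polynomial, and lies in the ball of radius $\|z\|$.
- Projection onto $\mathcal A_\delta$ reduces to an eigendecomposition.
- Projection onto $\mathcal M$ is a semidefinite program with an explicit relative interior point, namely the moment tensor of the uniform distribution on the sphere.

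The flattening of that moment tensor is at least $(D+2m)^{-m}I$ on symmetric tensors. Indeed, a standard Gaussian $\xi$ satisfies $\mathbb E\langle S,\xi^{\otimes m}\rangle^2\ge m!\,\|S\|^2$ for symmetric $S$, and $\mathbb E\|\xi\|^{2m}\le(D+2m)^m$.

The ellipsoid method [25] therefore returns feasible points within distance $\gamma$ of the exact solutions, in time polynomial in the problem size and $\log(1/\gamma)$. For the unprojected samples in Step 3, the time also depends polynomially on $\log(2+\|x\|)$. The moment assumption controls this in expectation.

Theorems 1 and 2 require only that the stored parameters are feasible. Errors of size $\gamma$ in the gradients and projections add at most $\mathrm{poly}(n,Y)\,\gamma$ to (5). Quadrupling the number of iterations and taking $\gamma$ inverse polynomial therefore preserves Lemma 2 and (8). Errors in the centers of the children are absorbed by the gap between $\sqrt{10}$ and $4$ in Lemma 3.
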